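\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\hat}{\widehat}

\begin{document}

\begin{frontmatter}
\title{Optimal online linear regression on $\ell^1$-balls with and without clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online linear regression on an $\ell^1$-ball of radius $U$ in $\R^d$, over $T$ rounds, with inputs and observations bounded by $X$ and $Y$. The refined regret bounds of Gerchinovitz and Yu use clipped predictions. We determine what is achievable by forecasters that choose a weight vector before seeing the input and predict linearly. For every loss $|y-\hat y|^\alpha$ with $\alpha>1$, we find their minimax regret for all values of $d$, $T$, $U$, $X$ and $Y$, up to factors depending only on $\alpha$. For the square loss and $UX\geq Y$, the regime transition moves from $d\approx\sqrt T\,UX/Y$ to $d\approx\sqrt T\,Y/(UX)$. For $\alpha>2$, a growth in $U^{\alpha/2}$ is unavoidable. For $\alpha<2$, there is a third regime, in which the regret grows as $T^{\alpha/(2+\alpha)}$. Clipping a single linear prediction is enough to recover the rate of Gerchinovitz and Yu, for every $\alpha>1$.
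\end{abstract}
\end{frontmatter}

\section{Introduction}

Most algorithms for online linear regression maintain a weight vector and output its inner product with the input. Gradient descent, ridge regression, the $\mathrm{EG}^\pm$ algorithm \cite{KW} and the $p$-norm algorithms \cite{ACG} all have this form. Gerchinovitz and Yu \cite{GY} improved on the guarantees of $\mathrm{EG}^\pm$ on $\ell^1$-balls in two ways. For the square loss they obtained a smaller bound, which is eventually logarithmic in the radius $U$. For the $\alpha$-loss with $\alpha>2$ they reduced the growth of the main term from $U^{\alpha/2}$ to $U$. Both improvements use clipping, and it is not clear from their proofs whether a better choice of weight vectors could replace it. We show that it cannot, and we compute the resulting cost.

\subsection{Setting}

Fix $\alpha>1$ and let $\ell(z)=|z|^\alpha$. At each round $t=1,\dots,T$, the forecaster receives $x_t\in\R^d$ with $\|x_t\|_\infty\leq X$, predicts $\hat y_t$, and then observes $y_t\in[-Y,Y]$. We write $\ell_t(u)=\ell(u\cdot x_t-y_t)$ and $B_1(U)=\{u\in\R^d:\|u\|_1\leq U\}$. The regret is
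\[
\sum_{t=1}^T\ell(\hat y_t-y_t)-\min_{u\in B_1(U)}\sum_{t=1}^T\ell_t(u).
\]
Let $\hat u_t\in\R^d$ be any function of the past data $(x_s,y_s)_{s<t}$. We call the forecaster \emph{linear} if $\hat y_t=\hat u_t\cdot x_t$, and \emph{clipped} if $\hat y_t=[\hat u_t\cdot x_t]_Y$, where $[\,\cdot\,]_Y$ is the projection onto $[-Y,Y]$. The vector $\hat u_t$ may lie outside $B_1(U)$, and it may depend on all the parameters of the problem.

Our bounds involve the quantities
\[
r=\frac{UX}{Y},\qquad \kappa=\frac{r\sqrt T}{d},\qquad
\Psi(s)=\begin{cases}
s\sqrt{\ln\bigl(ed/\max\{s,1\}\bigr)} & \text{if } 0<s\leq d,\\
d\ln(es/d) & \text{if } s>d.
\end{cases}
\]
Our $\kappa$ is twice that of \cite{GY}, and the bound of \cite[Theorem~1]{GY} is of order $Y^2\Psi(r\sqrt T)$. The function $\Psi$ is nondecreasing, $\Psi(s)/s$ is nonincreasing, and
\begin{equation}\label{eq:psi}
\Psi(\lambda s)\leq\lambda\sqrt{\ln(e/\lambda)}\,\Psi(s)\quad(s\leq d,\ \lambda\leq1),
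\qquad
\Psi(\lambda s)\leq\ln(e\lambda)\,\Psi(s)\quad(s\geq d,\ \lambda\geq1).
\end{equation}

The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. In all proofs we rescale so that $X=Y=1$ and $U=r$, which divides the regret by $Y^\alpha$.

\subsection{Contributions and related works}

Our main contribution (Section~\ref{sec:rates}) is that the minimax regret of linear forecasters is of order
\begin{equation}\label{eq:main}
Y^\alpha\min\Bigl\{T\min\{r,1\},\ \max_{1\leq M\leq1+r}M^\alpha\,\Psi\bigl(r\sqrt T/M^{1+\alpha/2}\bigr)\Bigr\}.
\end{equation}
The term $M=1$ is the rate of \cite{GY}. The term indexed by $M$ is the same rate for a problem with $T/M^\alpha$ rounds and observations of size $MY$. Against a linear forecaster, the environment can simulate each of these problems with observations of size $Y$. Our upper bound shows that it can do no more.

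The closest lower bounds concern batch learning with the square loss on Euclidean balls. Shamir \cite{Sh} showed that estimators with a linear output must pay for the radius even when $d=1$. In our setting his bound gives a regret of order at least $Y^2\min\{T,r^2\}$ for $r\geq2$. The radius and the dimension enter his fast rate additively, whereas in \eqref{eq:main} they multiply. Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{VZ} proved that one particular estimator, constrained least squares, misses the additive rate. For the logistic loss, a separation between linear and general forecasters follows from \cite{HKL,FKLMS}. Minimax analyses for general losses such as \cite{RS} allow arbitrary predictions. We borrow from \cite{HKL,Sh} the idea of mixing a frequent small input with rare large ones, and we use sparse priors as in \cite{Ts}.

The upper bound is most delicate when $\alpha<2$, because the loss then flattens far from the observation. We pass to a Bayesian problem and charge the regret to information gains, following \cite{RVR,BDKP}. The information is measured on Maurey approximations of the best vector. One such approximation was used in \cite{GY}. We need all resolutions at once, in the spirit of \cite{AAV}.

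Our second contribution (Section~\ref{sec:clip}) is that a clipped forecaster attains $CY^\alpha\Psi(r\sqrt T)$ for every $\alpha>1$. For $\alpha=2$, this rate was obtained in \cite{GY} by averaging many clipped predictions. Clipped ridge regression \cite{Vo} gives the larger bound $CdY^2\ln(e+d\kappa^2)$. The LEG algorithm of \cite{GY} is a clipped forecaster too, but its worst-case bound remains of order $\sqrt{T\ln(2d)}$ as $T$ grows.

Finally, in Section~\ref{sec:batch}, our construction closes the gap between the lower bound of \cite{Sh} and the known upper bounds, which was pointed out in \cite{VZ}. The two longest proofs and three lemmas are in the appendix.

\section{Optimal rates for linear forecasters}\label{sec:rates}

For real $N>0$ and $M\geq1$, set
\[
s_N(M)=\frac{r\sqrt N}{M^{1+\alpha/2}},\qquad
F_N(M)=M^\alpha\,\Psi\bigl(s_N(M)\bigr),\qquad
\Gamma_N=\max_{1\leq M\leq1+r}F_N(M).
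\]
The monotonicity properties of $\Psi$ give
\begin{equation}\label{eq:scale}
F_N(M')\leq(M'/M)^\alpha F_N(M)\quad(M'\geq M),\qquad
\Gamma_N\leq\sqrt{N/T}\,\Gamma_T\quad(N\geq T).
\end{equation}

\subsection{Upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha>1$, $d,T\geq1$ and $U,X,Y>0$. There is a linear forecaster, with $\hat u_t\in B_1(U)$ for all $t$, whose regret on every sequence is at most
\[
CY^\alpha\min\bigl\{T\min\{r,1\},\ \Gamma_T\bigr\}.
\]
\end{theorem}

The forecaster comes from a minimax argument, and we make no claim about its computational cost. When $r\leq1$, \eqref{eq:scale} shows that $\Gamma_T\asymp\Psi(r\sqrt T)$. When $r\geq1$, a second critical value of $\kappa$ appears.

\begin{corollary}[The rate in terms of $\kappa$]\label{cor:regimes}
Let $r\geq1$ and $\kappa_*=r^{1+\alpha/2}$. The bound of Theorem~\ref{thm:upper} is of order $Y^\alpha\min\{T,\,d\,\Phi\}$, where for $\alpha\geq2$
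\[
\Phi=\begin{cases}
r^{\alpha/2-1}\,\kappa\sqrt{\ln(e\kappa_*/\kappa)} & \text{if }\kappa\leq\kappa_*,\\
r^\alpha\ln(e\kappa/\kappa_*) & \text{if }\kappa>\kappa_*,
\end{cases}
\]
and for $1<\alpha<2$
\[
\Phi=\begin{cases}
\kappa\sqrt{\ln(e/\kappa)} & \text{if }\kappa\leq1,\\
\kappa^{2\alpha/(2+\alpha)} & \text{if }1<\kappa\leq\kappa_*,\\
r^\alpha\ln(e\kappa/\kappa_*) & \text{if }\kappa>\kappa_*.
\end{cases}
\]
\end{corollary}

\begin{proof}
By \eqref{eq:scale} we may restrict the maximum to $M\in[1,r]$. Let $\phi(x)=x\sqrt{\ln(e/x)}$ for $x\leq1$ and $\phi(x)=\ln(ex)$ for $x>1$. Then $\Psi(s)\leq d\phi(s/d)$, with equality if $s\geq1$. If $T\geq r^\alpha$, then $s_T(M)\geq1$ for all $M\leq r$. If $T<r^\alpha$, then $F_T(r)\geq T$. In both cases, replacing $F_T(M)$ with $dM^\alpha\phi(\kappa/M^{1+\alpha/2})$ leaves the minimum with $T$ unchanged.

For $\alpha\geq2$ the latter function of $M$ is nondecreasing. For $\alpha<2$, up to constant factors, it increases while the argument of $\phi$ exceeds $1$ and decreases afterwards. The formulas follow by evaluating it at $M=1$, $M=\kappa^{2/(2+\alpha)}$ or $M=r$.
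\end{proof}

To prove Theorem~\ref{thm:upper}, we first replace the loss with a surrogate. Let
\[
f(w)=\begin{cases}w-w^2&\text{if }|w|\leq1/4,\\-9|w|&\text{otherwise,}\end{cases}
\]
and let $A\geq4\alpha$ be the constant of Lemma~\ref{lem:loss}. Given a prediction $\hat y_t$ with residual $z_t=\hat y_t-y_t$, and a scale $M\geq|z_t|$, define the affine function
\[
w_t^M(u)=\frac{\ell'(z_t)\,(\hat y_t-u\cdot x_t)}{AM^\alpha}.
\]
Lemma~\ref{lem:loss} states that
\begin{equation}\label{eq:surrogate}
\ell(z_t)-\ell_t(u)\leq AM^\alpha f\bigl(w_t^M(u)\bigr)\qquad\text{for all }u\in\R^d.
\end{equation}
If $|\hat y_t|\leq r$, we also have
\begin{equation}\label{eq:range}
|w_t^M(u)|\leq\frac{r}{2M}\Bigl(\frac{|z_t|}{M}\Bigr)^{\alpha-1}\qquad\text{for all }u\in B_1(r).
\end{equation}
Sums of surrogates are controlled by the next proposition, proved in \ref{app:prop}.

\begin{proposition}[A Maurey-type inequality for posterior means]\label{prop:key}
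Let $(\cF_t)_{0\leq t\leq T}$ be a filtration on a finite probability space, let $u^*$ be a random point of $B_1(r)$, and let $\hat u_t=\E[u^*\mid\cF_{t-1}]$. For each $t$, let $w_t$ be an affine function on $\R^d$ and let $a_t\in[0,1]$, both $\cF_t$-measurable. Assume that, for some $\rho,n>0$, we have $|w_t|\leq\rho a_t$ on $B_1(r)$ and $\E\sum_ta_t^2\leq n$. Put
\[
s=\rho\sqrt n,\qquad D=\E\sum_{t=1}^T\Bigl(f\bigl(w_t(u^*)\bigr)-w_t(\hat u_t)\Bigr).
\]
\begin{enumerate}
\item[(i)] If $\rho\leq1/2$, then $D\leq C\Psi(s)$.
\item[(ii)] If $s\leq d$ and $\Psi(s)\leq n$, then $D\leq C\Psi(s)$.
\item[(iii)] If $s>d$, then $D\leq C\bigl(1+\rho/\sqrt d\bigr)\Psi(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By convexity, the choice $\hat u_t=0$ has regret at most $T\min\{1,\alpha r\}$. We may therefore assume $\Gamma_T\leq T$ and aim for the bound $C\Gamma_T$. By Lemma~\ref{lem:minimax}, it suffices to achieve it in expectation when the sequence is drawn from a known distribution with finite support.

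Let $\cF_t$ be generated by the first $t$ examples, and let $u^*$ minimize the total loss over $B_1(r)$. We predict with $\hat u_t=\E[u^*\mid\cF_{t-1}]$. Then $|z_t|\leq1+r$ and $w_t^M(\hat u_t)=0$. Denote by $\bar R$ the expected regret, and let
\[
N=2^\alpha\max\Bigl\{T,\ \E\sum_t|z_t|^\alpha\Bigr\}.
\]
We show below that $\bar R\leq C\Gamma_N$, and this implies the theorem. Indeed, \eqref{eq:scale} gives $\Gamma_N\leq\sqrt{NT}\leq N$. The loss of $u^*$ is at most $T$, so $N\leq2^\alpha(T+C\sqrt{NT})$. Hence $N\leq CT$, and $\bar R\leq C\Gamma_T$ by \eqref{eq:scale}.

\medskip\noindent\textbf{Case 1}: $\alpha\geq2$.
Take $M=1+r$, $w_t=w_t^M$, $\rho=r/(2M)\leq1/2$ and $a_t=(|z_t|/M)^{\alpha-1}$. Since $a_t^2\leq(|z_t|/M)^\alpha$, we may take $n=N/M^\alpha$. By \eqref{eq:surrogate}, \eqref{eq:range} and Proposition~\ref{prop:key}(i), $\bar R\leq CF_N(M)\leq C\Gamma_N$.

\medskip\noindent\textbf{Case 2}: $\alpha<2$.
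Let $M_k=(1+r)2^{-k}$ for $0\leq k\leq K$, where $M_K\in[1,2)$. Assign round $t$ to the largest $k\leq K$ such that $|z_t|\leq M_k$. The expected number of rounds in class $k$ is at most $n_k=N/M_k^\alpha$. For $k<K$ this holds because $|z_t|>M_k/2$ on these rounds, and for $k=K$ because $n_K\geq T$.

Let $\rho_k=r/M_k$ and $s_k=\rho_k\sqrt{n_k}=s_N(M_k)$, so that $s_{k+1}=2^{1+\alpha/2}s_k$. Apply Proposition~\ref{prop:key} with $a_t$ the indicator of class $k$ and $w_t=a_tw_t^{M_k}$. Here $D\leq n_k$ because $f\leq1$ and $f(0)=0$, so the condition $\Psi(s)\leq n$ in (ii) can be dropped. By \eqref{eq:surrogate}, class $k$ contributes to $\bar R$ at most
\[
CF_N(M_k)\quad\text{if }s_k\leq d,\qquad
C\bigl(1+\rho_k/\sqrt d\bigr)F_N(M_k)\quad\text{if }s_k>d.
\]

Let $k_1$ be the largest index with $s_{k_1}\leq d$, if there is one. By \eqref{eq:psi},
\[
F_N(M_{k_1-j})\leq2^{-j(1-\alpha/2)}\sqrt{1+2j}\;\Gamma_N.
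\]
These bounds are summable over $j\geq0$ because $\alpha<2$.

Let $k_2$ be the smallest index with $s_{k_2}>d$, if there is one. We claim that $\rho_{k_2}\leq4\sqrt d$. This is clear if $k_2=0$. Otherwise $s_{k_2}\leq4d$, while $M_{k_2}^\alpha d\leq F_N(M_{k_2})\leq N$ gives $n_{k_2}\geq d$. The claim follows. By \eqref{eq:psi} again,
\[
\bigl(1+\rho_{k_2+j}/\sqrt d\bigr)F_N(M_{k_2+j})\leq5\cdot2^{-j(\alpha-1)}(1+2j)\,\Gamma_N.
\]
These bounds are summable because $\alpha>1$. Thus $\bar R\leq C\Gamma_N$.
\end{proof}

\subsection{Lower bound}

Theorem~\ref{thm:upper} is tight at every value of the five parameters.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha>1$, $d,T\geq1$ and $U,X,Y>0$. For every linear forecaster there is a sequence on which its regret is at least
\[
cY^\alpha\min\bigl\{T\min\{r,1\},\ \Gamma_T\bigr\}.
\]
The same holds for the expected regret if the vectors $\hat u_t\in\R^d$ are randomized.
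\end{theorem}

The proof is in \ref{app:lower}. Most examples there have a tiny input, and they force the first weight to be close to $M$. The remaining examples have first coordinate $1$, so that any good linear predictor has a residual of order $M$ on them. This residual acts as noise of size $M$ for the estimation of all $d$ weights.

We note three consequences.
\begin{itemize}
\item Let $\alpha=2$ and $r\geq1$. The minimax regret of linear forecasters is of order
\[
\min\Bigl\{TY^2,\ UXY\sqrt{T\ln\bigl(edr/\sqrt T\bigr)}\Bigr\}\qquad\text{if }d\geq\sqrt T/r,
\]
and of order $dU^2X^2\ln\bigl(e\sqrt T/(dr)\bigr)$ otherwise. Kivinen and Warmuth \cite{KW} asked whether the factor $\ln d$ in the bound for $\mathrm{EG}^\pm$ can be removed, and \cite{GY} removed it for $\kappa$ of order one or more. For linear forecasters it is needed as long as $r^2\ln(2d)\leq T\leq r^2d^{2-\epsilon}$, for any fixed $\epsilon>0$.
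\item Let $\alpha>2$. The main term stated in \cite[Corollary~4]{GY} for the adaptive $\mathrm{EG}^\pm$ algorithm without Lipschitzification is $UX(Y+UX)^{\alpha/2-1}Y^{\alpha/2}\sqrt{T\ln(2d)}$. For $d\geq T$ this is of order $Y^\alpha F_T(1+r)$. No linear forecaster improves on it, except through the trivial bound $TY^\alpha\min\{r,1\}$.
\item The gap with the rate of \cite{GY} can be polynomial for every $\alpha>1$. For $r=\sqrt d$ and $T=d^2$, we have $\Psi(r\sqrt T)\asymp d\ln(ed)$. In units of $Y^\alpha$, linear forecasters pay $d^{1+\alpha/(2+\alpha)}$ if $\alpha<2$, and $\min\{d^2,\,d^{1+\alpha/4}\sqrt{\ln(ed)}\}$ if $\alpha\geq2$.
\end{itemize}

\section{Recovering the faster rate via a single clipping}\label{sec:clip}

The extra terms in \eqref{eq:main} all disappear if the final prediction is clipped.

\begin{theorem}[Clipped forecasters]\label{thm:clip}
Let $\alpha>1$, $d,T\geq1$ and $U,X,Y>0$. There is a deterministic clipped forecaster whose regret on every sequence is at most $CY^\alpha\Psi(r\sqrt T)$.
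\end{theorem}

The clipped loss is not convex in $\hat u_t$, so the minimax argument does not apply to it directly. We apply it to the Lipschitzified loss of \cite{GY} instead, while still charging the comparator the original loss. For large radii we use a different forecaster.

\begin{proof}
We may assume $\Psi(r\sqrt T)\leq T$, since otherwise $\hat u_t=0$ suffices. Now $\hat y_t=[\hat u_t\cdot x_t]_1$, so $|z_t|\leq2$. Let $w_t$ be the function $w_t^M$ with $M=2$, and let $\eta=1/(A2^\alpha)$. Since $|y_t|\leq1$, we have $\ell'(z_t)(\hat u_t\cdot x_t-\hat y_t)\geq0$, that is, $w_t(\hat u_t)\leq0$.

\medskip\noindent\textbf{Case 1}: $\kappa\leq1$ or $r^2\leq d$.
Extend $p\mapsto\ell(p-y_t)$ from $[-1,1]$ to $\R$ by its tangents at $\pm1$, and let $\widetilde\ell_t(u)$ be the value of this extension at $p=u\cdot x_t$. The function $\widetilde\ell_t$ is convex, and
\[
\widetilde\ell_t(\hat u_t)=\ell(z_t)-w_t(\hat u_t)/\eta\geq\ell(z_t).
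\]
It is therefore enough to bound $G=\sum_t\bigl(\widetilde\ell_t(\hat u_t)-\ell_t(u^*)\bigr)$, where $u^*$ is a best vector of $B_1(r)$. By Lemma~\ref{lem:minimax}, we may draw the sequence from a finitely supported distribution, take $\hat u_t=\E[u^*\mid\cF_{t-1}]$, and bound $\E G$. By \eqref{eq:surrogate}, $\E G\leq D/\eta$, with $D$ as in Proposition~\ref{prop:key}. Parts (ii) and (iii), with $\rho=r$, $a_t=1$ and $n=T$, give $D\leq C\Psi(r\sqrt T)$.

\medskip\noindent\textbf{Case 2}: $\kappa>1$ and $r^2>d$.
Here $d\leq\Psi(r\sqrt T)\leq T$. Let $L_t=\ell_1+\dots+\ell_t$. Let $\pi_t$ be the distribution on $B_1(2r)$ with density proportional to $e^{-\eta L_{t-1}}$, and let $\hat u_t$ be its mean. Under $\pi_t$, the variable $w_t(u)$ is an affine image of a log-concave vector, so it is log-concave. Its mean is nonpositive. By \eqref{eq:surrogate} and Lemma~\ref{lem:logconcave},
\[
\int e^{-\eta\ell_t}\,\mathrm d\pi_t\leq e^{-\eta\ell(z_t)}\int e^{f(w_t)}\,\mathrm d\pi_t\leq e^{-\eta\ell(z_t)}.
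\]
Multiplying over $t$ gives $\eta\sum_t\ell(z_t)\leq-\ln\int e^{-\eta L_T}\,\mathrm d\pi_1$.

Let $\delta=\sqrt d/T$ and let $\zeta$ be uniform on $[-\delta,\delta]^d$. Since $d\delta\leq\sqrt d<r$, the cube $u^*+[-\delta,\delta]^d$ lies in $B_1(2r)$. Its mass under $\pi_1$ is
\[
\frac{(2\delta)^d\,d!}{(4r)^d}\geq\Bigl(\frac{d\delta}{2er}\Bigr)^d\geq(2e\kappa^2)^{-d}.
\]
Restricting the integral to this cube and using Jensen's inequality, we get
\[
\sum_t\ell(z_t)\leq\E L_T(u^*+\zeta)+(d/\eta)\ln(2e\kappa^2).
\]
Khintchine's inequality gives $(\E|\zeta\cdot x_t|^\alpha)^{1/\alpha}\leq C\delta\sqrt d=Cd/T$. By Minkowski's inequality, and since $L_T(u^*)\leq T$ and $d\leq T$,
\[
\E L_T(u^*+\zeta)\leq\bigl(L_T(u^*)^{1/\alpha}+CT^{1/\alpha}d/T\bigr)^\alpha\leq L_T(u^*)+Cd.
\]
The regret is thus at most $Cd\ln(e\kappa)=C\Psi(r\sqrt T)$.
\end{proof}

\section{Extension to batch regression on Euclidean balls}\label{sec:batch}

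Consider $n$ i.i.d.\ examples with $\|x\|_2\leq1$ and $|y|\leq1$, the square loss, and the comparison set $\{u:\|u\|_2\leq B\}$. For estimators that return a linear predictor, and $B\geq2$, Shamir \cite{Sh} proved a lower bound of order $\min\{1,\,B/\sqrt n,\,(d+B^2)/n\}$ on the expected excess risk. The known upper bounds give $\min\{1,\,B/\sqrt n,\,dB^2/n\}$; see \cite[Section~2]{Sh} and \cite[Eq.~(3)]{VZ}. For $B\asymp\sqrt d$ and large $n$, constrained least squares was shown in \cite{VZ} to suffer at least $d^{3/2}/n$. In fact the upper bound is the minimax rate, so in that example every such estimator suffers $d^2/n$.

\begin{corollary}\label{cor:batch}
Let $B\geq1$ and $d,n\geq1$. For every estimator $\hat u\in\R^d$ there is a distribution as above such that, for a fresh example $(x,y)$,
\[
\E(\hat u\cdot x-y)^2-\min_{\|u\|_2\leq B}\E(u\cdot x-y)^2\geq c\min\Bigl\{1,\ \frac{B}{\sqrt n},\ \frac{dB^2}{n}\Bigr\}.
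\]
\end{corollary}

\begin{proof}
Use only $m=\min\{d,\lceil\sqrt n/B\rceil\}$ coordinates. Take the distributions of Lemma~\ref{lem:fano} in dimension $m$, with $m$ blocks, $M=1+B/4$ and $a^2=\min\{(16m)^{-2},\,c_0M^2/n\}$. Divide the first coordinate of each input by $\sqrt2$ and the others by $\sqrt{2m}$. This is a linear change of variables, after which $\|x\|_2\leq1$. The risk minimizer then has norm at most $\sqrt2(M-1)+\sqrt2\,Mma\leq B$. By Lemma~\ref{lem:fano}, the excess risk is at least $cma^2\geq c\min\{1/m,\,mB^2/n\}$ for one of these distributions. Substituting the value of $m$ gives the result.
\end{proof}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct distributions whose risk minimizers are explicit. Fix $M\geq1$ and let $\Omega=\{1\}\times\{-1,1\}^{d-1}$. For $\theta\in\R^d$ with $\|\theta\|_2\leq1/16$, set
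\[
u_\theta=(M-1)e_1+M\theta,\qquad
\gamma_\theta=\frac{1+1/M-\theta_1}{2},\qquad
\Omega_\theta=\Bigl\{x\in\Omega:\Bigl|\sum_{j\geq2}\theta_jx_j\Bigr|\leq\frac14\Bigr\},
\]
where $e_1,\dots,e_d$ is the canonical basis. Let $\nu_\theta$ be the uniform distribution on $\Omega_\theta$. We define $P_\theta$ by normalizing the following weights:
\begin{itemize}
\item the \emph{anchor} example $\bigl(e_1/(2M),\,1\bigr)$ has weight $1$;
\item for $x\in\Omega_\theta$, the example $(x,-1)$ has weight
$\displaystyle\frac{\nu_\theta(x)}{2M^\alpha}\Bigl(\frac{\gamma_\theta}{1+\theta\cdot x}\Bigr)^{\alpha-1}$.
\end{itemize}
Since $\gamma_\theta\in[1/4,2]$ and $|\theta\cdot x|\leq1/2$ on $\Omega_\theta$, the total weight lies in $[1,C]$. Put
\[
\cE_\theta(u)=\E_{P_\theta}\bigl[\ell(u\cdot x-y)-\ell(u_\theta\cdot x-y)\bigr].
\]
Finally, let $\bar\theta(u)$ be the Euclidean projection of $(u-(M-1)e_1)/M$ onto the ball $\{\|\theta\|_2\leq1/16\}$.

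\begin{lemma}[Properties of the family]\label{lem:family}
For all $u\in\R^d$, $\cE_\theta(u)\geq c\,\|\bar\theta(u)-\theta\|_2^2$. Moreover,
\[
\KL(P_\theta\,\|\,P_{\theta'})\leq CM^{-\alpha}\|\theta-\theta'\|_2^2
\]
if $\theta'=0$, or if $\|\theta\|_1$ and $\|\theta'\|_1$ are both at most $1/16$.
\end{lemma}

\begin{proof}
For $h\in\R^d$, the variable $|h\cdot x|$ under $\nu_0$ is distributed as the absolute value of a Rademacher sum. Hence $\E_{\nu_0}(h\cdot x)^2=\|h\|_2^2$ and $\E_{\nu_0}(h\cdot x)^4\leq3\|h\|_2^4$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\nu_0(\Omega\setminus\Omega_\theta)\leq16\|\theta\|_2^2\leq1/16.
\end{equation}

The residual of $u_\theta$ is $-\gamma_\theta$ on the anchor and $M(1+\theta\cdot x)$ on $(x,-1)$. The gradient of $\cE_\theta$ at $u_\theta$ is therefore proportional to
\[
\frac{\gamma_\theta^{\alpha-1}}{2M}\bigl(-e_1+\E_{\nu_\theta}[x]\bigr).
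\]
This is zero, because $\Omega_\theta$ is invariant under changing the signs of $x_2,\dots,x_d$ simultaneously. So $\cE_\theta(u)$ is an average of Bregman divergences of $\ell$. We drop the term of the anchor and write $h=(u-u_\theta)/M$. By \eqref{eq:bregman} and \eqref{eq:b} in \ref{app:lemmas},
\[
\cE_\theta(u)\geq c\,\E_{\nu_\theta}\min\{(h\cdot x)^2,1\}.
\]
By the Paley--Zygmund inequality, $(h\cdot x)^2\geq\|h\|_2^2/4$ with $\nu_0$-probability at least $3/16$. By \eqref{eq:cheb}, this event has $\nu_\theta$-probability at least $1/8$. Thus $\cE_\theta(u)\geq c\min\{\|h\|_2^2,1\}\geq c\|\bar\theta(u)-\theta\|_2^2$.

For the second claim, note that $\Omega_{\theta'}=\Omega$ in both cases. Let $Z$ be the ratio of the weights for $\theta$ to those for $\theta'$. Its mean under $P_{\theta'}$ is the ratio of the total weights, which is at least $c$, and $Z=1$ on the anchor. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
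\[
\KL(P_\theta\,\|\,P_{\theta'})\leq\frac{\mathrm{Var}_{P_{\theta'}}(Z)}{(\E_{P_{\theta'}}Z)^2}\leq CM^{-\alpha}\,\E_{\nu_0}(Z-1)^2.
\]
On $\Omega\setminus\Omega_\theta$ we have $Z=0$. On $\Omega_\theta$,
\[
|Z-1|\leq C\bigl(|\theta_1-\theta_1'|+|(\theta-\theta')\cdot x|+\nu_0(\Omega\setminus\Omega_\theta)\bigr).
\]
If $\theta'=0$, we conclude with \eqref{eq:cheb}. In the other case $\Omega_\theta=\Omega$, and the claim follows directly.
\end{proof}

\begin{lemma}[A sparse prior]\label{lem:fano}
There is a constant $c_0>0$, depending only on $\alpha$, with the following property. Let $1\leq m\leq d$ and $N\geq1$ be integers, and let $a>0$ satisfy
\[
ma^2\leq1/256,\qquad a^2\leq c_0M^\alpha\ln(ed/m)/N.
\]
Fix $m$ disjoint blocks of $k=\lfloor d/m\rfloor$ coordinates. In each block draw one of the $2k$ vectors $\pm ae_j$ uniformly and independently, and let $\theta$ be their sum. Then every estimator $\hat u$ based on at most $N$ independent examples from $P_\theta$ satisfies $\E\,\cE_\theta(\hat u)\geq cma^2$.
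\end{lemma}

\begin{proof}
By Lemma~\ref{lem:family}, the mutual information between $\theta$ and the sample is at most
\[
N\max_\theta\KL(P_\theta\,\|\,P_0)\leq CNM^{-\alpha}ma^2\leq\frac m6\ln(2k).
\]
The last step holds for small $c_0$, since $\ln(ed/m)\leq3\ln(2k)$. The blocks of $\theta$ are independent, so the sum of their mutual informations with the sample obeys the same bound.

Decode each block as the candidate nearest to the corresponding block of $\bar\theta(\hat u)$, and let $q$ be the probability of success averaged over blocks. Data processing and convexity give $\mathrm{kl}(q,1/(2k))\leq\frac16\ln(2k)$, where $\mathrm{kl}$ is the divergence between Bernoulli distributions. On the other hand, $\mathrm{kl}(3/4,1/2)>\frac16\ln2$, and for $k\geq2$,
\[
\mathrm{kl}\bigl(3/4,1/(2k)\bigr)\geq\tfrac34\ln(2k)-\ln2\geq\tfrac14\ln(2k).
\]
Hence $q\leq3/4$. Each wrongly decoded block contributes at least $a^2/2$ to $\|\bar\theta(\hat u)-\theta\|_2^2$, whose expectation is thus at least $ma^2/8$. Lemma~\ref{lem:family} concludes the proof.
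\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be the worst-case expected regret of the forecaster. Suppose that we draw $\theta$ from a prior such that $u_\theta\in B_1(r)$, and then draw the examples independently from $P_\theta$. Since $\hat u_t$ is chosen before $x_t$ is seen,
\begin{equation}\label{eq:reduction}
R\geq\sum_{t=1}^T\E\,\cE_\theta(\hat u_t).
\end{equation}

\noindent\textbf{Step 1}: the relevant scales.
By \eqref{eq:scale}, it suffices to consider $M\leq M_0=1+r/2$. If $s_T(M)>d$, let $M'$ be the largest point of $[M,M_0]$ with $s_T(M')\geq d$. By \eqref{eq:psi},
\[
F_T(M)\leq(M/M')^\alpha\ln\bigl(e(M'/M)^{1+\alpha/2}\bigr)F_T(M')\leq CF_T(M').
\]
It is therefore enough to prove
\begin{equation}\label{eq:goal}
R\geq c\min\bigl\{T\min\{r,1\},\ F_T(M)\bigr\}
\end{equation}
in two situations: when $M\leq M_0$ and $s_T(M)\leq d$, and when $M=M_0$ and $s_T(M)>d$. Write $\rho=r/M$ and $s=s_T(M)$. Note that $u_\theta\in B_1(r)$ as soon as $\|\theta\|_1\leq\rho/2$.

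\medskip\noindent\textbf{Step 2}: the case $s\leq d$.
Use Lemma~\ref{lem:fano} with $N=T$ and with the largest admissible $a$ such that $ma\leq\rho/2$. By \eqref{eq:reduction}, for each $1\leq m\leq d$,
\[
R\geq cTma^2\geq c\min\bigl\{T,\ M^\alpha s^2/m,\ M^\alpha m\ln(ed/m)\bigr\}.
\]
If $s^2\geq\ln(ed)$, take $m=\lfloor s/\sqrt{\ln(ed/s)}\rfloor\geq1$. Both $s^2/m$ and $m\ln(ed/m)$ are then at least $\Psi(s)/2$, and \eqref{eq:goal} follows. If $s^2<\ln(ed)$ and $r\geq1$, take $m=1$. Since $M^\alpha s^2=\rho^2T$ and $\rho\geq2/3$, we get $R\geq cT$.

There remains the case $s^2<\ln(ed)$ and $r<1$, for which we use a classical construction with random signs. Let $k=\min\{T,1+\lfloor\log_2d\rfloor\}$. As $M\leq3/2$, we have $r^2T\leq Ck$, and the right-hand side of \eqref{eq:goal} is at most $Cr\sqrt{kT}$.

Index $2^{k-1}$ coordinates by the vectors $\sigma\in\{-1,1\}^k$ with $\sigma_1=1$, and set the other coordinates to zero. Split the rounds into $k$ groups of size at least $T/(2k)$. In round $t$ of group $i$, let $y_t=-1$ and $x_{t,\sigma}=\epsilon_t\sigma_i$, where the $\epsilon_t$ are independent uniform signs. By Jensen's inequality, the expected loss of the forecaster is at least $T$.

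Let $S_i$ be the sum of the $\epsilon_t$ over group $i$. For $0<v\leq r$, \eqref{eq:b} shows that one of the vectors $\pm ve_\sigma$ has loss at most $T-\alpha v\sum_i|S_i|+CTv^2$. Khintchine's inequality gives $\E\sum_i|S_i|\geq c\sqrt{kT}$. Since $rT\leq C\sqrt{kT}$, taking $v$ to be a small constant times $r$ yields $R\geq cr\sqrt{kT}$.

\medskip\noindent\textbf{Step 3}: the case $M=M_0$ and $s>d$.
Here $\rho\leq2$. Draw $\theta$ uniformly from $[-a,a]^d$ with $a=\rho/(32d)$, so that $\|\theta\|_1\leq\min\{1/16,\rho/2\}$. Fix $t$ and $j$, and let $\delta=\min\{a,\,c\sqrt{M^\alpha/t}\}$ with $c$ small.

Suppose that $\theta$ and $\theta+\delta e_j$ both lie in the cube. By Lemma~\ref{lem:family} and Pinsker's inequality, the corresponding laws of the first $t-1$ examples are within total variation distance $1/2$. The mean squared errors of $\bar\theta_j(\hat u_t)$ at these two parameters therefore sum to at least $\delta^2/4$. Integrating over $\{\theta_j\leq a-\delta\}$, which has prior mass at least $1/2$, gives
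\[
\E\bigl(\bar\theta_j(\hat u_t)-\theta_j\bigr)^2\geq\delta^2/16.
\]
Let $t_0=M^\alpha/a^2\geq1$. By \eqref{eq:reduction} and Lemma~\ref{lem:family},
\[
R\geq cd\sum_{t=1}^T\frac{M^\alpha}{t+t_0}
\geq cdM^\alpha\ln\Bigl(1+\frac{T}{2t_0}\Bigr)
=cdM^\alpha\ln\Bigl(1+\frac{s^2}{2048\,d^2}\Bigr).
\]
As $s>d$, this is at least $cF_T(M)$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:prop}

\noindent\textbf{Step 1}: Maurey approximations.
Given $u^*$, draw i.i.d.\ vectors, conditionally independent of $\cF_T$, that equal $r\,\mathrm{sgn}(u_j^*)e_j$ with probability $|u_j^*|/r$ and $0$ with the remaining probability. Let $u^{(m)}$ be the average of the first $m$ of them. It has conditional mean $u^*$, and it takes at most $\binom{2d+m}{m}\leq e^{H(m)}$ values, where
\[
H(m)=m\ln(1+2d/m)+2d\ln\bigl(1+m/(2d)\bigr).
\]
On $(0,\infty)$ the function $H$ is increasing and concave, and it vanishes at $0^+$. In particular, $H(\lambda m)\leq\lambda H(m)$ for $\lambda\geq1$. Moreover,
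\begin{equation}\label{eq:H}
H(m)\leq Cm\ln(ed/m)\quad(m\leq d),\qquad H(m)\leq Cd\ln(em/d)\quad(m\geq d).
\end{equation}

Fix $t$. Let $P$ and $Q$ be the conditional laws of $(u^*,u^{(1)},u^{(2)},\dots)$ given $\cF_{t-1}$ and $\cF_t$ respectively. Let $K_{t,m}$ be the Kullback--Leibler divergence of the $Q$-law of $u^{(m)}$ with respect to its $P$-law. By the chain rule for mutual information,
\begin{equation}\label{eq:chain}
\E\sum_tK_{t,m}\leq H(m).
\end{equation}
We use the variational inequality
\begin{equation}\label{eq:DV}
\E_Q[\ln V]\leq K_{t,m}+\ln\E_P[V]\leq K_{t,m}+\E_P[V]-1,
\end{equation}
valid for every positive function $V$ of $u^{(m)}$.

In expectations under $P$ and $Q$, we freeze $w_t$ and $a_t$ at their realized values. Write $W=w_t(u^*)$ and $W_m=w_t(u^{(m)})$. Then
\[
D=\E\sum_tD_t,\qquad\text{where}\quad D_t=\E_Qf(W)-\E_PW.
\]
Under both $P$ and $Q$, conditionally on $u^*$, the variable $W_m$ is an average of $m$ independent variables in $[-\rho a_t,\rho a_t]$ with mean $W$. Rounds with $a_t=0$ have $D_t=0$ and can be ignored.

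\medskip\noindent\textbf{Step 2}: small values of $s$.
Since $f(w)\leq w$, Pinsker's inequality gives
\[
D_t\leq\E_QW_1-\E_PW_1\leq\rho a_t\sqrt{2K_{t,1}}.
\]
By \eqref{eq:chain} and the Cauchy--Schwarz inequality, $D\leq Cs\sqrt{\ln(ed)}$. If $s^2\leq\ln(ed)$, then $s\leq\sqrt d$, and this bound is at most $C\Psi(s)$.

From now on we assume $s^2>\ln(ed)$, and we put
\[
\Delta=\Psi(\min\{s,d\}),\qquad\mu=s^2/\Delta.
\]
If $s\leq d$, then $\mu=s/\sqrt{\ln(ed/s)}\in[1,d]$ and $\mu\ln(ed/\mu)\leq2\Psi(s)$. If $s>d$, then $\mu=s^2/d$. In both cases $\mu\geq1$, and $H(\mu)\leq C\Psi(s)$ by \eqref{eq:H}.

\medskip\noindent\textbf{Step 3}: the main term.
Fix a nondecreasing $C^2$ function $\chi\geq-7/8$ that equals the identity on $[-3/4,\infty)$ and is constant on $(-\infty,-1]$. Let $\varphi=\ln(1+\chi)$. Both $\chi$ and $\varphi$ have bounded second derivatives. Replacing $W$ with $W_m$ therefore changes their expectations by at most $C\rho^2a_t^2/m$. With $m=\lceil\mu\rceil$ and $V=1+\chi(W_m)$, inequality \eqref{eq:DV} gives
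\[
\E_Q\varphi(W)\leq K_{t,m}+\E_P\chi(W)+C\rho^2a_t^2/m.
\]
We have $\varphi(w)\geq w-w^2$ for $|w|\leq1/4$, and $\varphi(w)\geq-3|w|$ for all $w$. Hence $f(w)\leq\varphi(w)-6(-w-1/4)_+$. Also $\chi(w)\leq w+(-w-3/4)_+$. It follows that
\[
D_t\leq K_{t,m}+C\rho^2a_t^2/m+J_t,\qquad
J_t=\E_P(-W-3/4)_+-6\,\E_Q(-W-1/4)_+.
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:mainterm}
D\leq2H(\mu)+Cs^2/\mu+\E\sum_tJ_t\leq C\Psi(s)+\E\sum_tJ_t.
\end{equation}
If $\rho\leq3/4$, then $J_t\leq0$ and we are done. In particular (i) holds. We now assume $\rho>3/4$.

\medskip\noindent\textbf{Step 4}: the tail term.
The term $J_t$ is large when a distant part of the distribution $P$ is eliminated at round $t$. A part at distance $\tau$ can be detected on a coarser approximation, which has less entropy. For $\tau\in[3/4,\rho]$, let
\[
\Lambda(\tau)=\ln(e+n\tau^2/\Delta),\qquad
m(\tau)=\bigl\lceil18\rho^2\Lambda(\tau)/\tau^2\bigr\rceil\leq19\rho^2\Lambda(\tau)/\tau^2.
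\]
By Hoeffding's inequality, under both $P$ and $Q$, each of the two events $\{\pm(W_{m(\tau)}-W)>\tau/3\}$ has probability at most
\[
e^{-\Lambda(\tau)/a_t^2}\leq a_t^2e^{-\Lambda(\tau)}\leq\frac{a_t^2\Delta}{n\tau^2}.
\]
The first inequality uses $\Lambda(\tau)\geq1$ and $a_t\leq1$.

Let $E=\{W_{m(\tau)}<-2\tau/3\}$. Inequality \eqref{eq:DV} with $V=\exp(-\mathbf 1_E)$ gives $P(E)\leq2Q(E)+2K_{t,m(\tau)}$. Therefore
\[
P(W<-\tau)\leq2\,Q(W<-\tau/3)+2K_{t,m(\tau)}+\frac{3a_t^2\Delta}{n\tau^2}.
\]
Integrate over $\tau\in[3/4,\rho]$. The left-hand side gives $\E_P(-W-3/4)_+$, and the first term on the right gives at most $6\,\E_Q(-W-1/4)_+$. Summing over $t$ and using \eqref{eq:chain},
\[
\E\sum_tJ_t\leq4\Delta+2\int_{3/4}^{\rho}H\bigl(m(\tau)\bigr)\,\mathrm d\tau.
\]
Substitute $v=\tau\sqrt{n/\Delta}$ and let $g(v)=v^{-2}\ln(e+v^2)$. Then $m(\tau)\leq19\mu g(v)$, so the last integral is at most $19I$, where
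\[
I=\sqrt{\Delta/n}\int_{(3/4)\sqrt{n/\Delta}}^{\infty}H\bigl(\mu g(v)\bigr)\,\mathrm dv.
\]
Since $\Delta\leq\Psi(s)$, it only remains to bound $I$.

In case (ii) we have $\Delta\leq n$ and $\mu\leq d$. For all $\lambda>0$, $H(\lambda\mu)\leq C(\lambda+\lambda^{3/4})\Psi(s)$. This follows from concavity if $\lambda\geq1$ and from \eqref{eq:H} if $\lambda\leq1$. Since $g+g^{3/4}$ is integrable on $[3/4,\infty)$, we get $I\leq C\Psi(s)$.

In case (iii), let $\lambda=s/d>1$, so that $\Delta=d$ and $\mu=d\lambda^2$. Then $\mu g(\lambda v)\leq2\ln(e\lambda)\,d\,g(v)$. Rescaling $v$ by $\lambda$ gives
\[
I\leq2\lambda\sqrt{d/n}\,\ln(e\lambda)\int_0^\infty H\bigl(d\,g(v)\bigr)\,\mathrm dv.
\]
By \eqref{eq:H}, the integrand is at most $Cd\ln(e/v)$ for $v\leq1$ and at most $Cd\,v^{-2}\ln^2(ev)$ for $v\geq1$. The integral is thus at most $Cd$. Since $\lambda\sqrt{d/n}=\rho/\sqrt d$, we get $I\leq C(\rho/\sqrt d)\Psi(s)$. Together with \eqref{eq:mainterm}, this proves (ii) and (iii).\qed

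\section{Lemmas}\label{app:lemmas}

Let $b(v)=|1+v|^\alpha-1-\alpha v$ and $\beta=\min\{\alpha,2\}$. For $z\neq0$,
\begin{equation}\label{eq:bregman}
\ell(z+h)-\ell(z)-\ell'(z)h=|z|^\alpha\,b(h/z).
\end{equation}
The function $b$ is convex, and positive away from $0$. It is equivalent to $\alpha(\alpha-1)v^2/2$ at $0$ and to $|v|^\alpha$ at infinity. Hence
\begin{equation}\label{eq:b}
b(v)\geq c\min\{v^2,|v|^\beta\}\quad(v\in\R),\qquad b(v)\leq Cv^2\quad(|v|\leq1).
\end{equation}

\begin{lemma}[Surrogate loss]\label{lem:loss}
There is a constant $A\geq4\alpha$, depending only on $\alpha$, such that for all $M>0$, $|z|\leq M$ and $h\in\R$,
\[
\ell(z)-\ell(z+h)\leq AM^\alpha f\Bigl(-\frac{\ell'(z)h}{AM^\alpha}\Bigr).
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $M=1$. The case $z=0$ is clear. Otherwise let $w=-\ell'(z)h/A$. Since $b$ is convex, $b(0)=0$ and $|z|^\alpha\leq1$, we have for any $A\geq\alpha$
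\[
|z|^\alpha b(h/z)\geq b\bigl(|z|^\alpha h/z\bigr)=b(-Aw/\alpha)\geq c(A/\alpha)^\beta\min\{w^2,|w|\}.
\]
As $\beta>1$, we can choose $A\geq4\alpha$ with $c(A/\alpha)^\beta\geq40A$. Then \eqref{eq:bregman} gives
\[
\ell(z)-\ell(z+h)\leq A\bigl(w-40\min\{w^2,|w|\}\bigr)\leq Af(w).\qedhere
\]
\end{proof}

The next lemma is standard. A \emph{strategy} is a map from past data to $B_1(r)$.

\begin{lemma}[Reduction to a known distribution]\label{lem:minimax}
For each sequence $\omega$, let $G_\omega$ be a convex continuous function of $(\hat u_1,\dots,\hat u_T)$, and let $g_0\in\R$. Suppose that for every finitely supported distribution on sequences, some strategy achieves $\E G_\omega\leq g_0$. Then some strategy achieves $G_\omega\leq g_0$ for all $\omega$.
\end{lemma}

\begin{proof}
The set of strategies is compact in the product topology, and each condition $G_\omega\leq g_0$ defines a closed subset. It thus suffices to satisfy finitely many of these conditions. They involve finitely many values of the strategy, so the finite-dimensional minimax theorem applies to $\E G_\omega$, which is convex in the strategy and linear in the distribution.
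\end{proof}

\begin{lemma}[Log-concave variables]\label{lem:logconcave}
If $W$ is a real random variable with a log-concave law and $\E W\leq0$, then $\E e^{f(W)}\leq1$.
\end{lemma}

\begin{proof}
Let $p=\Prob(|W|>1/4)$. If $p\geq1/4$, then $\E e^{f(W)}\leq\frac34e^{3/16}+\frac14e^{-9/4}<1$.

Assume now that $p<1/4$. Borell's lemma \cite{Bo} states that if a symmetric convex set has mass $1-p$ under a log-concave law, then the complement of its dilate by $t\geq1$ has mass at most $(1-p)\bigl(p/(1-p)\bigr)^{(t+1)/2}$. Hence $\Prob(|W|>t/4)\leq p\,3^{-(t-1)/2}$, and
\[
\E\bigl[|W|\,\mathbf 1_{|W|>1/4}\bigr]\leq\frac p4\Bigl(1+\frac{2}{\ln3}\Bigr)\leq\frac{3p}{4}.
\]
Since $e^{w-w^2}\leq1+w$ for $|w|\leq1/4$, we conclude that
\[
\E e^{f(W)}\leq(1-p)+\E W+\frac{3p}{4}+e^{-9/4}p\leq1.\qedhere
\]
\end{proof}

\end{document}
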